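# Discovering Significant Patterns with Full Permutation Power in a Single Mining Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant pattern mining looks for patterns associated with a binary target while controlling the Family-Wise Error Rate (FWER). The Westfall–Young permutation procedure is the reference for statistical power, but calibrating it at level $\delta$ with relative error $\varepsilon$ takes about $1/(\delta\varepsilon^2)$ permuted datasets. Few-shot resampling mines only a handful of datasets, and pays for this with a conservative threshold.

We show that this trade-off can be avoided. Our algorithm, OSR, runs the miner once and controls the FWER in finite samples. It recovers the exact Westfall–Young threshold up to a relative error of order $\varepsilon$ in the level. Take $m$ transactions, label classes of comparable size, and $N$ patterns of total support $W$. The expected running time is then $\tilde O(m+W+N/\varepsilon^2)$, against $W/(\delta\varepsilon^2)$ for permutation sampling. OSR rests on a new sampling theorem: one random arrangement of the transactions generates a structured family of labelings that estimates the probability of any given event, even a rare one, with small relative error.

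## 1 Introduction

*Significant pattern mining* asks which itemsets, subgroups, sequences or subgraphs occur in association with a target label. The candidate patterns are very many and strongly dependent, so the correction for multiple testing largely decides what can be discovered.

The Westfall–Young (WY) procedure [2] accounts for this dependence exactly. It compares each pattern with a quantile of the largest score obtained when the labels are permuted. Implementations estimate the quantile from thousands of permutations [3, 4], each of which requires scoring the patterns again. Pellegrina and Vandin [1] estimate that this would take about a year and a half on their hardest subgroup instances.

They propose instead *few-shot resampling* (FSR), which mines about ten resampled datasets and adds a concentration term to the average of the maximum scores. This is much faster. However, the added term does not vanish as the number of resamples grows, and their thresholds exceed those of WY. This leaves open whether the power of WY can be had at the cost of a few mining runs.

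### 1.1 Contributions

We answer this question for conditional testing, for every pattern language and all the usual scores, including Fisher's exact test.

First, we present OSR (*one-shot resampling*). It reads the occurrences of each pattern once, and has the accuracy of about $1/(\delta\varepsilon^2)$ independent permutations (Theorem 1). The cost of accuracy is added to the cost of reading a pattern instead of multiplying it, and the dependence on $1/\delta$ is polylogarithmic.

Second, we prove the sampling theorem behind OSR (Theorem 2). Transactions are placed in buckets, the buckets are arranged in rings, and the labels of each ring are rotated independently. For any event of probability about $\delta$, the resulting labelings give relative variance $O(\log^2(m/\delta)/(\mu^2D))$. Here $D$ is the number of buckets and $\mu$ is the frequency of the rarer label.

Third, since the constants in these results are large, we give a simpler version with small explicit constants for conventional levels (Theorem 7). On a dataset with the size and label balance of HIGGS, it achieves the variance of $10^4$ permutations with one scan and one cyclic correlation of length about $m/64$ per pattern.

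## 2 Related Works

LAMP [5], Westfall–Young light [3] and TopKWY [4] reduce the number of patterns that must be examined. We reduce the work spent on each one. The table shows this work for a pattern of support $n$ and balanced labels, omitting logarithmic factors.

| Approach | Work per pattern | Approximates WY |
|---|---|---|
| Permutation sampling [3, 4] | $n/(\delta\varepsilon^2)$ | yes |
| FSR [1] | $n$ | no |
| Cyclic shifts [6], applied to each pattern | $m+1/(\delta\varepsilon^2)$ | yes |
| Union estimation [8] | $n/\varepsilon^2$ at best | yes |
| OSR | $n+1/\varepsilon^2$ | yes |

Two works are closest to ours. Droz [6] evaluates all cyclic shifts of a permuted vector with the fast Fourier transform (FFT), and proves variance $O(p/m)$ for a single $p$-value $p$. Domingo-Enrich, Dwivedi and Mackey [7] permute bins of observations. For quadratic statistics, they obtain powerful tests at about the cost of one evaluation. We use both devices. Those analyses do not cover the maximum over an arbitrary language after binning, nor events too rare to be met by listing the shifts.

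Amireddy et al. [10, 11] prove sampling lemmas for random identifications of coordinates, using second moments, hypercontractivity and eigenvalues of Johnson graphs. Our proof follows this general strategy. We need relative error on rare events, for a much smaller family that supports fast evaluation. Recombining independently sampled blocks is the idea behind product-form estimators [12].

Our search for extreme labelings adapts the coverage method of Karp, Luby and Madras [8]. Kimmel and Shamir [9] used importance sampling of this kind for permutation tests in genetics. In those methods every sample is evaluated on the data. In ours it is evaluated by a few table lookups.

## 3 Preliminaries

The dataset has $m$ transactions and a label vector $y^{\rm obs}\in\{0,1\}^m$ with $k$ ones. Exchanging the labels if needed, assume $1\le k\le m/2$, and put $\mu=k/m$. Let $\Omega$ be the set of binary vectors with $k$ ones, with the uniform distribution.

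The language $\mathcal L$ has $N$ patterns. The *cover* $C_P\subseteq[m]$ of a pattern $P$ is the set of transactions that support it. Write
$$n_P=|C_P|,\qquad W=\sum_P n_P,\qquad a_P(y)=\sum_{i\in C_P}y_i .$$
A *mining pass* lists the covers. We count arithmetic operations, exponentials, logarithms and draws of uniform reals at unit cost.

### 3.1 Significant Patterns

The score of $P$ is $T_P(y)=\tau(n_P,a_P(y))$. We assume that each set $\{a:\tau(n,a)\le t\}$ is an interval, and that $\tau(n,\cdot)$ can be tabulated in time $O(n+1)$. This holds for the quality $(a-\mu n)/m$ used by FSR, for $\chi^2$, and for the negative of Fisher's one- or two-sided $p$-value. Define
$$M(y)=\max_{P\in\mathcal L}T_P(y),\qquad F(t)=\Pr_{y\in\Omega}(M(y)>t),\qquad t_\alpha=\min\{t:F(t)\le\alpha\}.$$
The *exact WY procedure* at level $\alpha$ reports the patterns with $T_P(y^{\rm obs})>t_\alpha$.

We use the usual conditional null model. If $\mathcal L^\star\subseteq\mathcal L$ is the set of null patterns, then $y^{\rm obs}$ is uniform on $\Omega$ given their covers. The FWER is the probability of reporting a member of $\mathcal L^\star$.

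*Task definition.* Compute a threshold that has FWER at most $\delta$ and lies between the exact WY thresholds for two levels close to $\delta$.

### 3.2 Functions of Permuted Labels

Let $H_d$ be the span of the polynomials
$$\varphi(y)=\prod_{i=1}^d\bigl(y_{v_i}-y_{v_i'}\bigr)\tag{1}$$
with $2d$ distinct indices. The spaces $H_0,\dots,H_k$ are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group $S_m$. Their restrictions to $\Omega$ form an orthogonal decomposition of $L^2(\Omega)$ [13, 14]. We write $h_d$ for the component of $h$ in $H_d$.

By Schur's lemma, an $S_m$-invariant bilinear form on $L^2(\Omega)$ vanishes between different $H_d$ and is a multiple of the inner product on each.

We write $(n)_d=n(n-1)\cdots(n-d+1)$. For $d\le n$ we have $(n)_d=d!\binom nd\ge(n/e)^d$. We also use that a binomial variable with $n$ trials and an integer mean equals its mean with probability at least $1/(n+1)$, since the mean is then a mode.

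## 4 OSR Algorithm

OSR draws a random family $(y^g)_{g\in G}$ of labelings in $\Omega$. The family is too large to list, but each $a_P(y^g)$ is a short sum of entries from a small table attached to $P$. After the mining pass, OSR uses the tables to simulate the largest values of $M$ in a large sample from the family. It never generates the rest of the sample.

Fix $\delta\in(0,1/3]$ and $\varepsilon\in(0,1/14)$. With the absolute constants $C_0,C_1$ of Theorem 2, set
$$\Lambda=\ln\frac{m+1}{\delta},\qquad \kappa=\frac\Lambda\mu,\qquad L=\lceil C_0\kappa^2\rceil,\qquad D=\max\bigl\{L^2,\lceil C_1\kappa^2/\varepsilon^2\rceil\bigr\},$$
$$\lambda=\frac1{\delta\varepsilon^2},\qquad \delta'=(1-7\varepsilon)\delta,\qquad r=\lfloor\lambda\delta'\rfloor .$$
Let $c$ be the least positive integer with $(8\varepsilon^2)^c\le\varepsilon\delta$. Then $c=1$ whenever $\varepsilon\le\delta/8$, and always $c\le1+\lceil\ln\delta/\ln\varepsilon\rceil$.

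**Algorithm 1: OSR**

1. Draw $c$ independent families (Section 4.1).
2. Run one mining pass. For each $P$, store $T_P(y^{\rm obs})$ and its table for each family.
3. Compute $t_{\min}=\min\{t:\Pr_y(T_P(y)>t)\le\delta\text{ for all }P\}$.
4. For each family $j=1,\dots,c$, do the following (Section 4.2).
   - For each $P$, generate *candidates* $(P,g)$ from a Poisson process that has intensity $\lambda/|G|$ at every $g$ with $T_P(y^g)>t_{\min}$.
   - Examine the candidates in decreasing order of $T_P(y^g)$. A candidate *survives* if $P$ is the best pattern for $y^g$.
   - Let $\hat t_j$ be the score of the $(r+1)$-th survivor, or $t_{\min}$ if there is no such survivor.
5. Report the patterns with $T_P(y^{\rm obs})>\hat t$, where $\hat t=\max_j\hat t_j$.

Our main result is the following. The assumption $D\le m$ is removed at the end of Section 4.3.

**Theorem 1.** *Assume $D\le m$. For every language, the following hold.*

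1. *OSR has FWER at most $\delta$.*
2. *For every dataset and every $s\in[14\varepsilon,1)$, with probability at least $1-16c\varepsilon^2/s^2$,*
$$t_{(1+s)\delta}\le\hat t\le t_{(1-s)\delta}.$$
*In that case OSR reports every pattern that exact WY reports at level $(1-s)\delta$.*
3. *OSR uses one mining pass and additional expected time*
$$O\Bigl(c\bigl(m+W+ND\log(Nm/\delta)\bigr)\Bigr).$$

### 4.1 The Resampled Labelings

Let $b=\lfloor m/D\rfloor$. Take $\lfloor k/b\rfloor$ ones and $\lfloor(m-k)/b\rfloor$ zeros, and distribute each kind as evenly as possible among $L$ *rings*. Ring $\ell$ receives $q_\ell$ symbols. Put them in uniformly random order, independently for each ring, to obtain $x_\ell\in\{0,1\}^{\mathbb Z_{q_\ell}}$.

Each position $(\ell,i)$ is a *bucket* with $b$ slots. Of the $m$ slots, fewer than $2b$ remain. These are *frozen*: $k\bmod b$ of them always have label 1, and the others always have label 0. Assign the transactions to the slots by an independent uniform bijection.

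Let $G=\prod_\ell\mathbb Z_{q_\ell}$. For $g\in G$, the labeling $y^g$ gives the label $x_\ell(i+g_\ell)$ to every transaction in bucket $(\ell,i)$. For each fixed $g$, the vector $y^g$ is uniform on $\Omega$. For $A\subseteq\Omega$, let $u(A)$ be the fraction of $g\in G$ with $y^g\in A$.

**Theorem 2.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $L=\lceil C_0\kappa^2\rceil$, and let $D$ be any integer with $L^2\le D\le m$. For every $A\subseteq\Omega$ of probability $p$,*
$$\mathbb E\,u(A)=p,\qquad \operatorname{Var}u(A)\le C_1\frac{\kappa^2}{D}\max\{p,\delta\}^2 .$$

Put $h=\mathbf 1_A$ and $\bar p=\max\{p,\delta\}$. The proof uses two lemmas. The first transfers the standard level-$d$ inequality [15] from independent labels to permuted labels. The norm comparison in its proof is from [14].

**Lemma 3.** *For $1\le d\le k$, we have $\|h_d\|^2\le e^2\bar p^{\,2}(e^2\kappa)^d$.*

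*Proof.* Let $f\in H_d$ restrict to $h_d$. Denote by $\|\cdot\|_{s,\mu}$ the $L^s$ norm under independent Bernoulli($\mu$) labels. Hypercontractivity [15, Theorem 10.21] gives $\|f\|_{s,\mu}\le(s/\mu)^{d/2}\|f\|_{2,\mu}$ for $s\ge2$.

For $\varphi$ as in (1),
$$\|\varphi\|^2=2^d\frac{(k)_d(m-k)_d}{(m)_{2d}}\ge e^{-2d}\bigl(2\mu(1-\mu)\bigr)^d=e^{-2d}\|\varphi\|_{2,\mu}^2 .$$
The two norms are proportional on $H_d$ by Schur's lemma. Hence $\|f\|_{2,\mu}\le e^d\|h_d\|$.

Independent labels fall in $\Omega$ with probability at least $1/(m+1)$. Hölder's inequality with exponent $\Lambda\ge2$ therefore gives
$$\|h_d\|^2=\mathbb E[\mathbf 1_Af]\le\bar p^{\,1-1/\Lambda}(m+1)^{1/\Lambda}\|f\|_{\Lambda,\mu}\le e\bar p\,\kappa^{d/2}e^d\|h_d\|.\qquad\square$$

Now let $(y,y')$ be uniform among the pairs in $\Omega^2$ in which exactly $j$ ones of $y$ are zeros of $y'$. Their *correlation* is
$$\rho=\frac{\sum_i(y_i-\mu)(y'_i-\mu)}{m\mu(1-\mu)}=1-\frac{jm}{K},\qquad K=k(m-k).$$
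By Schur's lemma there are numbers $Q_d(\rho)\in[-1,1]$, independent of $A$, such that
$$\Pr(y,y'\in A)=\sum_{d=0}^kQ_d(\rho)\|h_d\|^2 .\tag{2}$$
These are the normalized eigenvalues of the Johnson scheme, and $Q_d=\mathbb E[\varphi(y)\varphi(y')]/\mathbb E[\varphi(y)^2]$.

To evaluate this ratio, fix $(y,y')$ and choose the indices of $\varphi$ at random. Conditioning on $\varphi(y)\ne0$ gives
$$Q_d(\rho)=\mathbb E\prod_{i=1}^d\chi_i,\qquad \chi_i=y'_{v_i}-y'_{v'_i}.\tag{3}$$
Here the $v_i$ are drawn without replacement from the ones of $y$, and the $v_i'$ from its zeros. Call a coordinate *flipped* if $y$ and $y'$ differ there. Then $\chi_i$ is $1$ if neither index is flipped, $-1$ if both are, and $0$ otherwise.

**Lemma 4.** *We have $Q_1(\rho)=\rho$. If $|\rho|\le\mu$ and $1\le d\le k$, then*
$$|Q_d(\rho)|\le e^{3d}\bigl(|\rho|+\sqrt{6d/m}\bigr)^d\qquad\text{and}\qquad|Q_d(\rho)|\le(m+1)e^{-\mu d/2}.$$

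*Proof.* Let $\Gamma_{n,n'}(z)=\sum_i(n)_i(n')_iz^i/i!$, which counts the matchings of a complete bipartite graph by size. By (3),
$$Q_d=\frac{d!}{(k)_d(m-k)_d}\,[z^d]\Phi(z),\qquad \Phi(z)=\Gamma_{k-j,\,m-k-j}(z)\,\Gamma_{j,j}(-z).$$
Matching polynomials have only real roots [16]. So $\Phi(z)=\prod_i(1+\xi_iz)$ with real $\xi_i$. From its coefficients of $z$ and $z^2$, a factor $\Gamma_{n,n'}(\pm z)$ contributes $\pm nn'$ to $\sum\xi_i$ and $nn'(n+n'-1)$ to $\sum\xi_i^2$. Thus
$$\sum_i\xi_i=(k-j)(m-k-j)-j^2=\rho K,$$
which proves $Q_1=\rho$.

Suppose $|\rho|\le\mu$. Then $k-j=\mu m(\mu+\rho(1-\mu))\le2\mu^2m$ and $j\le\mu m$. Therefore $\sum\xi_i^2\le3\mu^2m^3\le12K^2/m$. Since $|1+\xi z|^2\le\exp(2\xi\operatorname{Re}z+\xi^2|z|^2)$,
$$|\Phi(z)|\le\exp\bigl(|\rho|K|z|+6K^2|z|^2/m\bigr).$$
Let $\sigma=|\rho|+\sqrt{6d/m}$. On the circle $|z|=d/(K\sigma)$ the exponent is at most $d$. Cauchy's estimate gives $|[z^d]\Phi|\le(eK\sigma/d)^d$. The first bound follows from $d!\le d^d$ and $(k)_d(m-k)_d\ge e^{-2d}K^d$.

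For the second bound, fix the $v_i$. The product in (3) is nonzero only if the $v_i'$ show one prescribed sequence of flipped and unflipped coordinates. The flipped fraction of the zeros is $\nu=(1-\rho)\mu$, which lies in $[\mu/2,1-\mu/2]$. In a random ordering of the zeros, the flips are independent Bernoulli($\nu$) variables conditioned on their sum being $j$. That event has probability at least $1/(m+1)$. So the prescribed sequence has probability at most $(m+1)(1-\mu/2)^d$. $\square$

*Proof of Theorem 2.* The mean is $p$ because each $y^g$ is uniform. Let $g,g'$ be independent and uniform in $G$, and let $\rho$ be the correlation of $y^g$ and $y^{g'}$. Given $g$, $g'$ and the $x_\ell$, the random bijection makes this pair uniform among the pairs with that correlation. By (2),
$$\operatorname{Var}u(A)=\sum_{d\ge1}\mathbb E[Q_d(\rho)]\,\|h_d\|^2 .\tag{4}$$
Below, $C_0$ is sufficiently large, and the implied constants do not depend on it.

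*Step 1: moments of $\rho$.* Put $q=m/(bL)$, so that $q\ge D/L\ge L$. Ring $\ell$ has length within $4$ of $q$, and its number of ones is within $2$ of $\mu q$. It therefore has at most $2\mu q$ ones, and its density of ones is $\mu_\ell=\mu+O(1/q)$. Define
$$Z_\ell=\sum_i\bigl(x_\ell(i+g_\ell)-\mu_\ell\bigr)\bigl(x_\ell(i+g'_\ell)-\mu_\ell\bigr),\qquad \zeta_\ell=\frac{bZ_\ell}{m\mu(1-\mu)} .$$
Then $\rho=\rho_0+\sum_\ell\zeta_\ell$. The constant $\rho_0$ collects the frozen slots and the terms $bq_\ell(\mu_\ell-\mu)^2$. Since $q^2\ge D$,
$$0\le\rho_0\le\frac{2b+O(m/q^2)}{m\mu(1-\mu)}=O\Bigl(\frac1{\mu D}\Bigr).$$
The $\zeta_\ell$ are independent, and averaging over $g'_\ell$ shows that they have mean zero.

Fix $\ell$. Write $z_i=x_\ell(i)-\mu_\ell$ and $S=\sum z_i^2\le2\mu q$. By Cauchy–Schwarz, $|Z_\ell|\le S$, so $|\zeta_\ell|\le4/L$.

We claim that $\mathbb EZ_\ell^2=O(S^2/q)$. The case $g_\ell=g_\ell'$ contributes $S^2/q_\ell$. Otherwise, expand the square and put $\omega=\mathbb E z_1^2z_2^2\le S^2/(q_\ell)_2$. At most $3q_\ell$ terms have a repeated index, and each has expectation at most $\omega$ in absolute value. The other terms have four distinct indices. Multiplying $\sum_iz_i=0$ by $z_1z_2z_3$ gives
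$$|\mathbb Ez_1z_2z_3z_4|=\frac{3|\mathbb Ez_1^2z_2z_3|}{q_\ell-3}\le\frac{3\omega}{q_\ell-3}.$$
This proves the claim. Consequently $\sum_\ell\mathbb E\zeta_\ell^2=O(1/(Lq))=O(1/D)$, and
$$\mathbb E\rho=O(\kappa/D),\qquad\mathbb E\rho^2=O(1/D).\tag{5}$$

*Step 2: the tail of $\rho$.* Put $\rho_*=1/(4e^5\kappa)$, which is less than $\mu$. Since $D\ge C_0^2\kappa^4$, we have $\rho_0\le\rho_*/2$. Bernstein's inequality gives, for an absolute $c_0>0$,
$$\Pr(|\rho|>\rho_*)\le2\exp\bigl(-c_0\min\{D/\kappa^2,L/\kappa\}\bigr)\le2e^{-2\Lambda}\le\delta/m.\tag{6}$$

*Step 3: summing over degrees.* By Lemma 3 and (5), the term $d=1$ of (4) is $O(\bar p^{\,2}\kappa^2/D)$. Since $\sum_d\|h_d\|^2=p$, the event in (6) contributes at most $p\delta/m\le\bar p^{\,2}/m$ to the other terms.

Suppose now that $|\rho|\le\rho_*$. By the second bound of Lemma 4, the degrees $d>4\kappa$ contribute at most $(m+1)e^{-2\Lambda}\le\bar p^{\,2}/m$.

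For $2\le d\le4\kappa$, put $\eta_d=e^5\kappa(|\rho|+\sqrt{6d/m})$. Then $\eta_d\le1/2$, because $m\ge C_0^2\kappa^4$. Lemmas 3 and 4 give
$$|Q_d(\rho)|\,\|h_d\|^2\le e^2\bar p^{\,2}\eta_d^{\,d}\le e^2\bar p^{\,2}\,2^{2-d}\eta_d^2 .$$
These terms sum to $O(\bar p^{\,2}\kappa^2(\rho^2+1/m))$. Taking expectations, and using (5) and $D\le m$, completes the proof. $\square$

### 4.2 Computing the Threshold

While reading $C_P$, count the number $f_\ell(i)$ of its transactions in each bucket, and the number $a_0$ in frozen slots with label 1. The table of $P$ consists of $a_0$ and the cyclic correlations $S_\ell(v)=\sum_if_\ell(i)x_\ell(i+v)$. There are at most $2D$ buckets, so the FFT computes the table in time $O(n_P+D\log D)$. Afterwards
$$a_P(y^g)=a_0+\sum_{\ell=1}^LS_\ell(g_\ell)\tag{7}$$
can be evaluated in time $O(L)$.

To describe the output of step 4, imagine drawing a Poisson($\lambda$) number of independent uniform elements of $G$. Let $X(t)$ count those with $M(y^g)>t$.

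**Theorem 5.** *Given its family, $\hat t_j$ has the distribution of*
$$\min\{t\ge t_{\min}:X(t)\le r\}.\tag{8}$$
*After preprocessing in time $O(W+N)$, it is computed from the tables in expected time $O(ND\log(Nm/\delta))$.*

We generate candidates by exponential tilting. The next lemma, a tightness property of the Chernoff bound, shows that few proposals are wasted.

**Lemma 6.** *Let $Y$ be an integer random variable with a finitely supported log-concave distribution. Suppose $0<\Pr(Y\ge a)\le\delta$ for an integer $a$. Then some $\theta\ge0$, computable from $\Pr(Y\ge a)$ and $\Pr(Y\ge a-1)$, satisfies $\mathbb Ee^{\theta(Y-a)}\le e\delta\ln(1/\delta)$.*

*Proof.* The function $\psi(n)=-\ln\Pr(Y\ge n)$ is convex on the integers and vanishes for small $n$. Also $\psi(a)>1$. Hence $\gamma=\psi(a)-\psi(a-1)$ is positive, and $\psi(n)\ge\psi(a)+\gamma(n-a)$ for all $n$.

It follows that $V=\psi(a)+\gamma(Y-a)$ satisfies $\Pr(V\ge v)\le e^{-v}$ for all real $v$. So $\mathbb Ee^{sV}\le1/(1-s)$ for $0\le s<1$. Taking $s=1-1/\psi(a)$ and $\theta=s\gamma$ gives
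$$\mathbb Ee^{\theta(Y-a)}\le\psi(a)e^{1-\psi(a)}\le e\delta\ln(1/\delta).\qquad\square$$

*Proof of Theorem 5.* For uniform $y$, the count $a_P(y)$ is hypergeometric, and hence log-concave. The event $T_P>t_{\min}$ is a disjoint union of at most two tails of this count, each of probability at most $\delta$. Tabulating these distributions yields $t_{\min}$, the tails and their parameters $\theta$ in time $O(W+N)$.

*Generating candidates.* Consider a tail $\{a_P\ge a\}$. For a lower tail, replace $a_P$ by $-a_P$. Put
$$Z=\frac1{|G|}\sum_ge^{\theta(a_P(y^g)-a)} .$$
By (7) this sum factors over the rings, so it is computed in time $O(D)$. Draw Poisson($\lambda Z$) proposals $g$ with independent coordinates, where $\Pr(g_\ell=v)\propto e^{\theta S_\ell(v)}$. Keep each proposal with probability
$$e^{-\theta(a_P(y^g)-a)}\,\mathbf 1[a_P(y^g)\ge a].$$
The kept proposals form the required Poisson process.

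With alias tables, built in time $O(D)$, a proposal costs $O(L)$. Each $y^g$ is uniform and $\theta$ does not depend on the family, so $\mathbb EZ\le e\delta\ln(1/\delta)$ by Lemma 6. Since $L\lambda\delta=O(D)$, the expected cost per pattern is $O(D\log(1/\delta))$.

The expected total number of candidates is at most $N/\varepsilon^2$. Given the family, this number is Poisson with mean at most $N\lambda\le Nm/\delta$. Sorting the candidates therefore takes expected time $O(N\varepsilon^{-2}\log(Nm/\delta))$.

*Distribution of the survivors.* At each $g$, rank the patterns by decreasing score, breaking ties by index. A candidate survives when its pattern has rank 1. Exactly one pattern has rank 1 at each $g$. The survivors thus form a Poisson process of intensity $\lambda/|G|$ on $\{g:M(y^g)>t_{\min}\}$, and their scores are the values $M(y^g)$. This proves (8).

*Cost of finding the survivors.* Give each candidate an independent uniform mark $U\in[0,1]$. Examine the candidates in decreasing lexicographic order of the key $(T_P(y^g),U)$, and stop at the $(r+1)$-th survivor. To examine a candidate, compare its pattern with the others in a lazily generated random order, until a better one is found. A pattern of rank $i$ needs at most $N/i$ comparisons in expectation.

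Condition on the family. Let $\omega(g,U)$ be the probability that an independent uniform pair $(g',U')$ satisfies $(M(y^{g'}),U')>(M(y^g),U)$. When $(g,U)$ is uniform, $\omega(g,U)$ is uniform on $[0,1]$.

A candidate $(P,g,U)$ satisfies $M(y^g)\ge T_P(y^g)>t_{\min}$. It is examined only if at most $r$ survivors have keys above $(M(y^g),U)$. By the Mecke formula [17, Theorem 4.1], conditioning on a point of a Poisson process leaves the law of the other points unchanged. The number of such survivors is therefore Poisson with mean $\lambda\omega(g,U)$. Summing over the ranks, the expected number of comparisons is at most
$$\Bigl(\sum_{i=1}^N\frac Ni\Bigr)\int_0^1\lambda\Pr\bigl(\mathrm{Poisson}(\lambda\omega)\le r\bigr)\,d\omega\le N(1+\ln N)(r+1).$$
Each comparison costs $O(L)$ by (7), and $L(r+1)=O(D)$. $\square$

### 4.3 Guarantees of OSR

*Proof of Theorem 1.* A family is drawn in time $O(m)$. Part 3 then follows from the cost of the tables and Theorem 5.

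For the other parts, we may assume that each $\hat t_j$ is given by (8), with families and samples drawn independently of the data. Given the family, $X(t)$ is Poisson with mean $\lambda u(M>t)$. Theorem 2 gives
$$\mathbb E\frac{X(t)}\lambda=F(t),\qquad \operatorname{Var}\frac{X(t)}\lambda\le\frac{F(t)}\lambda+\varepsilon^2\max\{F(t),\delta\}^2\le2\varepsilon^2\max\{F(t),\delta\}^2.\tag{9}$$

*FWER control.* Fix $\beta>\delta'$. Each $\hat t_j$ belongs to the finite set of possible scores. Let $t$ be the largest such score with $F(t)>\beta$. If there is none, then $F(\hat t_j)\le\beta$ always. Otherwise, $F(\hat t_j)>\beta$ implies $\hat t_j\le t$, and hence $X(t)\le\lambda\delta'$.

The function $z\mapsto\max\{z,\delta\}/(z-\delta')$ decreases for $z>\delta'$. So Chebyshev's inequality gives
$$\Pr\bigl(F(\hat t_j)>\beta\bigr)\le\frac{2\varepsilon^2\max\{\beta,\delta\}^2}{(\beta-\delta')^2}.\tag{10}$$
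This is at most $8\varepsilon^2\delta^2/(\beta-\delta')^2$ for $\beta\le2\delta$, and at most $8\varepsilon^2$ for $\beta\ge2\delta$. The $c$ repetitions are independent, and $F(\hat t)=\min_jF(\hat t_j)$. Integrating over $\beta\in[0,1]$,
$$\mathbb EF(\hat t)\le\delta'+\int_0^\infty\min\Bigl\{1,\frac{8\varepsilon^2\delta^2}{z^2}\Bigr\}dz+(8\varepsilon^2)^c\le\delta'+(2\sqrt8+1)\varepsilon\delta\le\delta .$$

Apply this bound to the language $\mathcal L^\star$, conditionally on its covers. It shows that a null pattern exceeds the threshold computed from $\mathcal L^\star$ with probability at most $\delta$. For the same families and samples, enlarging the language can only increase $t_{\min}$ and $X(t)$. The threshold computed from $\mathcal L$ is therefore at least as large, which proves part 1.

*Power analysis.* Let $t=t_{(1-s)\delta}$. Then $t\ge t_{\min}$, so $\hat t_j>t$ requires $X(t)>\lambda\delta'$. Moreover $\delta'-F(t)\ge(s-7\varepsilon)\delta\ge s\delta/2$. By (9), this event has probability at most $8\varepsilon^2/s^2$ for each $j$.

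In the other direction, $\hat t<t_{(1+s)\delta}$ implies $F(\hat t_1)>(1+s)\delta$. By (10), this also has probability at most $8\varepsilon^2/s^2$. A union bound proves part 2. $\square$

*Small datasets.* Suppose that $D>m$. There are two cases.

- If $L^2\le m$, replace each family by the uniform mixture of $\lceil D/m\rceil$ independent families with $m$ buckets each. The variance in Theorem 2 is divided by their number, and the tables still have total size $O(D)$ per pattern.
- If $m<L^2$, use $\Omega$ itself as the family. Draw a candidate by choosing its count from the hypergeometric tail, and then a uniform labeling with that count. Drawing or scoring a labeling costs $O(m)=O(\kappa^4)$.

In both cases (9) and the analysis of the survivors are unchanged. Hence, for every $m$, parts 1 and 2 of Theorem 1 hold with one mining pass and expected time
$$O\Bigl(c\bigl(m+W+N\kappa^4\varepsilon^{-2}\log\tfrac{Nm}{\delta\varepsilon}\bigr)\Bigr).$$

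### 4.4 OSR with a Single Ring

At conventional levels the events of interest are not very rare, and one ring is enough. Use the construction of Section 4.1 with $L=1$ and any bucket size $b$. Let $x$ be the ring, $q$ its length, and $w=\lfloor k/b\rfloor$ its number of ones. The next result says that its rotations are worth at least $w/8$ independent permutations.

**Theorem 7.** *If $w\ge1000$, then every $A\subseteq\Omega$ of probability $p$ satisfies $\operatorname{Var}u(A)\le 8p(1-p)/w$.*

*Proof.* Identity (4) still holds, and $\sum_{d\ge1}\|h_d\|^2=p(1-p)$. By (3), it suffices to show that $\mathbb E\prod_{i\le d}\chi_i\le8/w$ for every $d\ge1$.

We may take the first labeling to have shift $0$ and the second to have a uniform shift $g$. The case $g=0$ has probability $1/q\le1/(2w)$. Fix $g\ne0$, and expose $x$ gradually.

At step $i$, draw the slots $v_i$ and $v'_i$. For each of them that is not frozen, reveal $x$ at its ring position, denoted $I_i$ or $I_i'$. Then reveal $x$ at the corresponding positions $I_i+g$ and $I_i'+g$. The drawn slots have the same likelihood for every $x$ consistent with the revealed entries. The unrevealed entries therefore remain exchangeable.

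Call step $i$ *fresh* if neither slot is frozen and both shifted positions were unrevealed until the second half of that step. In a fresh step, $\chi_i$ is the difference of two distinct unrevealed entries. It has conditional mean zero. If $n$ entries are unrevealed, it is nonzero with probability at most $n/(2(n-1))$.

At most $4(i-1)$ positions are revealed before step $i$. Counting the frozen slots, at most $(4i-3)b$ choices of $v_i$ prevent freshness. Counting also the cases $I_i'=I_i\pm g$, at most $(4i-1)b$ choices of $v'_i$ do so. Each slot is drawn from at least $(w-i)b$ possibilities.

For $i\le w/100$, the step thus fails to be fresh with conditional probability at most $(8i-4)/(0.99w)\le0.081$. In this range $n\ge1900$, so $\Pr(\chi_i\ne0\mid\text{past})\le0.6$.

If $d\le w/100$, a fresh last step contributes zero, and
$$\Bigl|\mathbb E\prod_{i\le d}\chi_i\Bigr|\le0.6^{\,d-1}\frac{8d-4}{0.99w}\le\frac{7.3}w .$$
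If $d>w/100$, the same expectation is at most $0.6^{\lfloor w/100\rfloor}\le7/w$ in absolute value. Adding $1/(2w)$ completes the proof. $\square$

The algorithm is now much simpler. For each pattern, count its transactions by bucket, compute one cyclic correlation, and update the $q$ running maxima $M(y^g)$. At the end, set $\hat t=\min\{t:u(M>t)\le\delta'\}$ for a chosen $\delta'\in(0,1)$. No tables need to be stored.

**Corollary 8.** *Let $w\ge1000$ and $\gamma=8/w$. This procedure has FWER at most*
$$\delta'+\frac\pi2\sqrt{\gamma\delta'}+\gamma\ln(1+1/\gamma).$$
*For every $\alpha<\delta'$, it satisfies $\hat t\le t_\alpha$ with probability at least $1-\gamma\alpha/(\delta'-\alpha)^2$.*

*Proof.* Argue as for (10), using Cantelli's inequality and Theorem 7. For $z>0$,
$$\Pr\bigl(F(\hat t)>\delta'+z\bigr)\le\frac{\gamma(\delta'+z)}{\gamma(\delta'+z)+z^2}\le\frac{\gamma\delta'}{\gamma\delta'+z^2}+\frac\gamma{\gamma+z}.$$
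Integrate over $z\in[0,1]$, and use monotonicity in the language as before. The second claim is Chebyshev's inequality for $u(M>t_\alpha)$. $\square$

For example, the HIGGS dataset used in [1] has $m=1.1\cdot10^7$ and $\mu\approx0.471$. Taking $b=64$ gives $\gamma\le10^{-4}$ with about $172{,}000$ buckets. Then $\delta'=0.045$ guarantees FWER below $0.05$.

Theorem 7 and Corollary 8 do not use the form of the score. They also apply to two-sample tests on real-valued measurements, with bucket sums in place of bucket counts.

## 5 Conclusions

We showed that the power of the Westfall–Young procedure can be obtained from one mining pass, with finite-sample control of the FWER. For label classes of comparable size, the further work per pattern is $1/\varepsilon^2$ times a polylogarithmic factor, at any significance level.

The results concern conditional testing, and the running time grows polynomially in $1/\mu$. Our cost measure counts every pattern listed by the miner, whereas a search tailored to one labeling may prune more of them. The analysis is theoretical, and the single-ring version is the natural candidate for an experimental comparison with FSR.

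## References

[1] L. Pellegrina and F. Vandin. Efficient discovery of significant patterns with few-shot resampling. *PVLDB* 17(10), 2024. arXiv:2406.11803.

[2] P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.

[3] F. Llinares-López, M. Sugiyama, L. Papaxanthos, and K. Borgwardt. Fast and memory-efficient significant pattern mining via permutation testing. *KDD*, 2015.

[4] L. Pellegrina and F. Vandin. Efficient mining of the most significant patterns with permutation testing. *Data Mining and Knowledge Discovery* 34, 2020.

[5] A. Terada, M. Okada-Hatakeyama, K. Tsuda, and J. Sese. Statistical significance of combinatorial regulations. *PNAS* 110(32), 2013.

[6] J.-M. Droz. Fast computation of p-values for the permutation test based on Pearson's correlation coefficient and other statistical tests. arXiv:1807.10046, 2018.

[7] C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Cheap permutation testing. arXiv:2502.07672, 2025.

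[8] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10, 1989.

[9] G. Kimmel and R. Shamir. A fast method for computing high-significance disease association in large population-based studies. *American Journal of Human Genetics* 79, 2006.

[10] P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, and M. Sudan. Low degree local correction over the Boolean cube. arXiv:2411.07374, 2024.

[11] P. Amireddy, A. R. Behera, S. Srinivasan, and M. Sudan. Eigenvalue bounds for symmetric Markov chains on multislices with applications. arXiv:2507.10731, 2025.

[12] J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing* 32, 2022.

[13] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[14] Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probability Theory and Related Fields* 175, 2019.

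[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics* 25, 1972.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
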